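\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\ave}{\mathbf{E}}
\newcommand{\bs}{\beta_{\star}}
\newcommand{\Js}{J_{\star}}
\newcommand{\ED}{\textnormal{E-DBBC}}
\newcommand{\GED}{\textnormal{GE-DBBC}}

\title{\large A short proof of selection consistency for divergence-based\\ model evaluation criteria in high-dimensional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kurata and Hirose introduced two robust versions of the extended BIC, the E-DBBC and the GE-DBBC. Their main theorem asserts selection consistency with exponentially many candidate variables, and its proof relies on the oracle property of an adaptive LASSO-type estimator. We give a direct proof that needs neither sparsity nor a limit distribution of any estimator. One quadratic inequality and the variance of the score take their place, and four regularity conditions are removed. For the BHHJ and JHHB divergences, the proof applies to global maximizers of the non-concave quasi-likelihood. For arbitrary losses, it applies under two premises that are implicit in the original argument. We also show that the statement about the GE-DBBC needs a weak restriction on the penalty weights, and we prove it under a restriction of the best possible order.
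\end{abstract}

\section{Introduction}
\label{sec:intro}

When a regression has far more candidate variables than observations, a model evaluation criterion must tell the few necessary variables from the rest. Consider the model
\[
 Y_i = x_i^{\top}\bs+\epsilon_i ,\qquad \epsilon_i \stackrel{i.i.d.}{\sim} \mathrm{N}(0,\sigma^2)\qquad (i=1,\ldots,n),
\]
with fixed $x_i\in\R^P$ and $\log P\asymp n^l$ for some $l\in(0,1)$. The extended BIC (\cite{cc08,cc12}) was designed for large $P$, but it inherits the sensitivity of the likelihood to outliers. Kurata and Hirose \cite{kh} replaced the likelihood with a quasi-likelihood derived from a robust divergence, such as the BHHJ divergence (\cite{bhhj}) or the JHHB divergence (\cite{jhhb}). Their main theorem (\cite[Theorem 2]{kh}) is the {\em selection consistency} of the two resulting criteria, the E-DBBC and the GE-DBBC.

The proof in \cite{kh} starts from the {\em oracle property}, that is, exact sparsity and asymptotic normality of the estimator in diverging dimension. For this it refers to the arguments of \cite{ffb,gjp}. It then combines a Taylor expansion, Slutsky's theorem, and a trace condition on the asymptotic covariance. A limit theorem also underlies the recent consistency proof for robust criteria in volatility models (\cite{em}). The closest arguments without a limit distribution are those of \cite{cc12,lc}. They are uniform over the candidate models, but they concern unpenalized likelihoods and use concavity and exponential tail bounds. Our first aim is (i) to prove the theorem without the oracle property. This is possible because little precision is required: an unnecessary variable costs a multiple of $\log P$, whereas a second moment shows that a model with at most $S=o(\log P)$ variables gains only $O_P(S)$ in fit.

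Some steps are left implicit in \cite{kh}. The optimizer near $\bs$ is identified with the one in the separation condition. The proof for the E-DBBC is omitted, although this criterion uses the unpenalized fit and the separation condition concerns the penalized one. The normalizing constant of the prior, which enters the GE-DBBC, is not estimated. Our second aim is (ii) to account for these steps. We justify the first two for the BHHJ and JHHB divergences, and state them as premises for arbitrary losses. The third requires a small correction of the theorem.

The ingredients are known. The quadratic bound is the one in \cite{cc12}, combined with the ``basic inequality'' of LASSO theory (\cite[Chapter 6]{bvdg}). Localization by a well-separated maximum is classical (\cite[Section 5.2]{vdv}). Uniform laws of large numbers were applied to non-convex regression losses of growing dimension in \cite{davies,smucler}, and our Lemma \ref{lem:ray} is a variant of that idea. We also use the standard estimate for one gradient step (\cite[Section 1.2]{nesterov}). Our contribution is to show that these tools suffice.

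Section \ref{sec:est} defines the estimators, and Section \ref{sec:crit} states the theorem. Section \ref{sec:ex} gives examples that delimit it, and Section \ref{sec:disc} is a discussion. The regularity conditions and the complete proof are in the Appendix.

\section{The LASSO-type estimators based on divergence measures}
\label{sec:est}

For losses $\rho_1,\ldots,\rho_n\geq0$, a regularization parameter $\lambda>0$, and positive weights $w_1,\ldots,w_P$ that may depend on the data, put
\[
 M(\beta)=-\sum_{i=1}^n\rho_i(Y_i-x_i^{\top}\beta),\qquad
 p(\beta)=n\lambda\sum_{j=1}^P w_j|\beta_j|,\qquad L=M-p .
\]
A model is a non-random set $J\subseteq\{1,\ldots,P\}$, which may vary with $n$. We write $\R^J$ for the vectors in $\R^P$ that vanish outside $J$, $w_J$ for $(w_j)_{j\in J}$, and $\|\cdot\|$ for the Euclidean norm. The estimator $\hat\beta_J$ is any measurable maximizer of $L$ over $\R^J$. The true model $\Js$ is the support of $\bs$, and its size $s$ satisfies $1\leq s\leq S$, where $S$ bounds the size of the candidates. We call $J$ {\em under-specified} if $J\not\supseteq\Js$, and {\em over-specified} if $J\supsetneq\Js$.

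In \cite{kh}, the loss is obtained by inserting the empirical distribution of $Y_i$ into a divergence. For the JHHB divergence with parameters $\alpha,\varphi>0$, this gives, up to an additive constant,
\begin{equation}
 \rho_i(z)=C\left\{1-\exp\left(-\frac{\alpha\varphi z^2}{2\sigma^2}\right)\right\},\qquad
 C=\frac{\alpha+1}{\alpha\varphi}\,(2\pi\sigma^2)^{-\alpha\varphi/2}. \label{eq:loss}
\end{equation}
The BHHJ divergence is the case $\varphi=1$.

\section{Model evaluation criteria and their selection consistency}
\label{sec:crit}

Fix $\gamma\in(0,1)$, and define
\[
 k=\log n+2(1-\gamma)\log P,\qquad k_j=k-\log(2\pi)-2\log\frac{n\lambda w_j}{2}.
\]
Let $T_J$ be the $J\times J$ block of $-n^{-1}\nabla^2M(\hat\beta_J)$, with determinant $|T_J|$. Once the Laplace prior $\prod_{j\in J}(n\lambda w_j/2)\,e^{-n\lambda w_j|\beta_j|}$ is written out, the criteria of \cite{kh} are
\begin{align*}
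 \ED(J)&=-2M(\hat\beta_J)+|J|\,k,\\
 \GED(J)&=-2L(\hat\beta_J)+\sum_{j\in J}k_j+\log|T_J| .
\end{align*}

\subsection{Selection consistency}

For the GE-DBBC only, we use the following condition.
\begin{description}
\item[(W)] For some positive sequence $\eta_n\to0$, with probability tending to one,
\[
 \lambda w_j\geq e^{-\eta_n n/s}\quad(j\in\Js),\qquad \lambda w_j\leq P^{\eta_n}\quad(j\notin\Js).
\]
\end{description}

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{as:B} and \ref{as:L} in Appendix \ref{app:cond} hold, and let $S=o(n^{\min\{l/2,\,(1-l)/2\}})$. Then every under- or over-specified model $J$ with $|J|\leq S$ satisfies
\[
 \prob\{\ED(J)>\ED(\Js)\}\to1\qquad(n\to\infty).
\]
If (W) holds, then also $\prob\{\GED(J)>\GED(\Js)\}\to1$.
\end{theorem}

The conclusion and the ranges of $P$, $S$, and $\gamma$ are those of \cite[Theorem 2]{kh}. The proof is in Appendix \ref{app:proof}.

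\subsection{On the relation to the original statement}

Assumption \ref{as:B} is a part of the hypotheses of \cite{kh}. We do not use their (A-2), (A-4), (A-6), or (A-7). Nor do we use the matrix conditions in (A-3), the conditions on the weight function in (A-5), third derivatives, or $S=O(s)$.

Assumption \ref{as:L} holds automatically for the losses in Eq.~\eqref{eq:loss}. Hence, for the BHHJ and JHHB divergences, the statement about the E-DBBC needs no additional hypothesis. For any other loss, Assumption \ref{as:L} is met under two premises that \cite{kh} uses without listing them.

Condition (W) is not in \cite{kh}, and the conclusion can fail without it. It holds whenever all the $\lambda w_j$ lie between two fixed powers of $n$. This includes the choices recommended there: $\lambda\asymp\sqrt{s\log P/n}$ and $w_j\in[q_n,1+q_n]$ with $q_n=n^{-\zeta}$.

\section{Examples}
\label{sec:ex}

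\subsection{On the size of the weights}

Take the BHHJ loss, so that $0\leq\rho_i\leq C$, and assume (B-5) and the growth condition on $S$.

Suppose first that $s\geq2$ and $\lambda w_j\leq e^{-4Cn/s}$ on $\Js$. Such weights are permitted in \cite[Corollary 1]{kh}, which bounds $q_n$ only from above. For large $n$, we have $k_j\geq8Cn/s$ on $\Js$. Every fitted value of $L$ lies between $L(0)\geq-Cn$ and $0$. Thus a singleton $J\subset\Js$ satisfies
\[
 \GED(J)-\GED(\Js)\leq2Cn-4Cn+O_P(S),
\]
and consistency fails.

Suppose next that $S>s$, and that $\lambda w_j\geq P^a$ for some $a>0$ and some $j\notin\Js$. For $J=\Js\cup\{j\}$ we have $L(\hat\beta_J)\geq L(\hat\beta_{\Js})$, so the same difference is at most $2(1-\gamma-a)\log P+O_P(S)$. Consistency fails when $\gamma>1-a$. Therefore neither bound in (W) can be relaxed from $\eta_n=o(1)$ to $\eta_n=O(1)$.

\subsection{On the shape of the loss}

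Assumption \ref{as:L} cannot be deleted either. For large $a$, a suitable translate $\rho$ of $3-e^{-z^2}-2e^{-(z-a)^2}$ has the following property: $D(t)=\ave\rho(\epsilon_1+t)$ has a local minimum at $0$ and its unique global minimum at some $m\neq0$, both non-degenerate. Take $\rho_i=\rho$, $s=S=1$, $x_{i,1}=1$, $\beta^\star_1=m$, and $n\lambda w_1=1$. For $j\geq2$, take $x_{i,j}=0$ and $\lambda w_j=1$.

Then $-M/n$ and its first two derivatives converge uniformly in probability to $D(m-\beta_1)$ and its derivatives. Hence (B-1)--(B-4) hold with $\tilde\beta=\hat\beta_{\Js}$, which tends to $0$. Since $D'(m)=0<D''(m)$, the argument of Eq.~\eqref{eq:basic} below, centered at $0$, gives $M(\hat\beta_{\Js})-M(0)=O_P(1)$. The E-DBBC therefore prefers the empty model.

\section{Discussion}
\label{sec:disc}

The selection consistency of the two criteria does not depend on the oracle property. In particular, the initial estimator matters only through the size of the weights. The proof also shows the roles of the two growth restrictions: $S=o(\log P)$ excludes over-specified models, and $S^2\log P=o(n)$ excludes under-specified ones. As in \cite{kh}, the theorem compares the true model with one sequence of candidates at a time. We do not claim a simultaneous comparison with all subsets of size at most $S$, and we have not revisited the separate robustness result \cite[Theorem 1]{kh}.

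\appendix

\section{On the regularity conditions}
\label{app:cond}

Labels beginning with A or C refer to Assumptions 1 and 2 of \cite{kh}. We abbreviate ``with probability tending to one'' to w.h.p.

\subsection{Conditions taken from the original theorem}

\begin{assumption}
\label{as:B}
There are positive constants $K,b,c,r$ such that the following hold.
\begin{description}
\item[(B-1)] Each $\rho_i$ is twice continuously differentiable, $|\rho_i'|\leq K$, and $\ave\rho_i'(\epsilon_i)=0$. Moreover, $|x_{i,j}|\leq K$ for all $i,j$, and $b\leq|\beta^\star_j|\leq K$ for $j\in\Js$.
\item[(B-2)] $\lambda\|w_{\Js}\|\leq K\sqrt{s/n}$ w.h.p.
\item[(B-3)] If $J\supseteq\Js$ and $|J|\leq S$, then w.h.p.\ $-u^{\top}\nabla^2M(\beta)\,u\geq2cn\|u\|^2$ for all $u,\beta\in\R^J$ with $\|\beta-\bs\|\leq r$.
\item[(B-4)] There is a random $\tilde\beta\in\R^{\Js}$ such that every random sequence $\beta\in\R^P$ with $L(\beta)\geq L(\tilde\beta)-o_P(n)$ satisfies $\|\beta-\tilde\beta\|=o_P(1)$.
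\item[(B-5)] (For the GE-DBBC only.) $\log|T_J|=O_P(S)$ if $|J|\leq S$.
\end{description}
\end{assumption}

(B-1) comes from (A-1), the first clause of (A-3), and the standing assumptions of \cite[Section 2]{kh}. As in the proof given there, ``constant-order'' means bounded above and away from zero. (B-2) is the first clause of (A-5), and (B-3) follows from (C-1) and (C-2). (B-5) is the determinant bound in (C-4), applied at the fitted vectors as it is in \cite{kh}.

(B-4) follows from (C-3), with $\tilde\beta$ the full-model estimator restricted to $\Js$. Indeed, on $\R^P$ the function $R_n$ of \cite{kh} is $L$ plus a constant. The vector $\beta$ in (C-3) varies with $n$, and is random when the condition is applied. Thus (C-3) says that, for every small $\delta>0$, the gap
\[
 \kappa_n=n^{-1}\inf_{\|\beta-\tilde\beta\|\geq\delta}\{L(\tilde\beta)-L(\beta)\}
\]
has a positive lower limit almost surely. If $L(\beta)\geq L(\tilde\beta)-n\xi_n$ with $\xi_n=o_P(1)$, then $\prob(\|\beta-\tilde\beta\|\geq\delta)\leq\prob(\kappa_n\leq\xi_n)\to0$.

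\subsection{Conditions on the loss}

\begin{assumption}
\label{as:L}
At least one of the following holds.
\begin{description}
\item[(L-1)] All $\rho_i$ equal one even function $\rho$ that is non-decreasing on $[0,\infty)$ and satisfies $|\rho''|\leq K$.
\item[(L-2)] W.h.p., $M$ is concave on the segment $[\bs,\tilde\beta]$. In addition, for the E-DBBC only, $p(\hat\beta_J)=o_P(n)$ for under-specified $J$.
\end{description}
\end{assumption}

The losses in Eq.~\eqref{eq:loss} satisfy (L-1). Condition (L-2) records how \cite{kh} handles a general loss. There the losses are assumed convex on a neighborhood $\Theta_\star$ of $\bs$, the full-model optimizer is taken in a neighborhood of $\bs$, and the log-prior is discarded as a small-order term in deriving the E-DBBC. Under (L-1), we assume nothing about the location of any estimator.

\section{Proof of the theorem}
\label{app:proof}

The growth condition implies
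\begin{equation}
 S=o(\log P),\qquad Sk=o(n/S),\qquad S=o(n^{1/4}). \label{eq:growth}
\end{equation}

The next lemma substitutes for concavity, and is needed only under (L-1). It uses the Vapnik--Chervonenkis inequality: if $W_1,\ldots,W_n$ are independent, and a class $\mathcal F$ of sets cuts at most $Q$ different subsets out of any $n$ points, then
\begin{equation}
 \ave\sup_{F\in\mathcal F}\Bigl|\sum_{i=1}^n\{1_F(W_i)-\prob(W_i\in F)\}\Bigr|\leq2\sqrt{2n\log(2Q)}. \label{eq:vc}
\end{equation}
For half-spaces in $\R^d$, one can take $Q=(n+1)^{d+1}$. See \cite[Chapters 3 and 4]{dl}; the symmetrization proof of Eq.~\eqref{eq:vc} does not need identical distributions.

\begin{lemma}
\label{lem:ray}
Assume (B-1), (L-1), and Eq.~\eqref{eq:growth}. Let $A\supseteq\Js$ be non-random with $|A|\leq2S$. There is $\Delta=o_P(n/S)$ such that $M(\beta)\leq M(\beta')+\Delta$ for all $\beta\in\R^A$ and all $\beta'$ on the segment $[\bs,\beta]$.
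\end{lemma}

\begin{proof}
Let $N(\beta,t)=\#\{i:|Y_i-x_i^{\top}\beta|\leq t\}$ and $V=\sup_{\beta\in\R^A,\,t\geq0}|N-\ave N|$. Since $N$ counts points in an intersection of two half-spaces of $\R^{|A|+1}$, Eq.~\eqref{eq:vc} with $Q=(n+1)^{4S+4}$ gives $V=O_P(\sqrt{nS\log n})$. Now
\[
 M(\beta)-M(\beta')=\int_0^\infty\{N(\beta,t)-N(\beta',t)\}\,\rho'(t)\,dt,\qquad 0\leq\rho'(t)\leq K .
\]
The term in braces is at most $2V$, because $\prob(|\epsilon_i-a|\leq t)$ is non-increasing in $|a|$. It is at most $0$ for $t\geq\max_i|\epsilon_i|$, because each residual at $\beta'$ lies between $\epsilon_i$ and the residual at $\beta$. So we may take $\Delta=2KV\max_i|\epsilon_i|=O_P(\sqrt{nS}\log n)$, which is $o_P(n/S)$ as $S=o(n^{1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $v=n\lambda\|w_{\Js}\|$, which is $O_P(\sqrt{nS})$ by (B-2). The Cauchy--Schwarz inequality gives $p(\bs)\leq Kv\sqrt s=o_P(n)$, and $p(\bs)-p(\bs+u)\leq v\|u\|$ for all $u$. Under (W), we also have w.h.p.
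\begin{equation}
 \sum_{j\in\Js}\max\{k_j,0\}\leq sk+2\eta_nn=o(n),\qquad \min_{j\notin\Js}k_j\geq(1-\gamma)\log P. \label{eq:price}
\end{equation}

\subsubsection*{(The basic inequality)}

Let $J\supseteq\Js$ and $|J|\leq S$. The score $g=\sum_i\rho_i'(\epsilon_i)(x_{i,j})_{j\in J}$ has independent centered summands, so $\ave\|g\|^2\leq K^4nS$. Hence $Z=\|g\|+v=O_P(\sqrt{nS})$. By (B-3), w.h.p.\ every $\beta=\bs+u\in\R^J$ with $\|u\|\leq r$ and $L(\beta)\geq L(\bs)$ satisfies
\begin{equation}
 0\leq L(\beta)-L(\bs)\leq M(\beta)-M(\bs)+v\|u\|\leq Z\|u\|-cn\|u\|^2 . \label{eq:basic}
\end{equation}
For all such $\beta$, it follows that $\|u\|\leq Z/(cn)=o_P(1)$ and
\begin{equation}
 |L(\beta)-L(\bs)|,\ |M(\beta)-M(\bs)|\ \leq\ Z^2/(cn)=O_P(S). \label{eq:fit}
\end{equation}

\subsubsection*{(Localization)}

We first show that $L(\tilde\beta)\leq L(\bs)+o_P(n)$. Under (L-1), Lemma \ref{lem:ray} gives $L(\tilde\beta)\leq M(\tilde\beta)\leq L(\bs)+p(\bs)+\Delta$. Under (L-2), if $L(\tilde\beta)\geq L(\bs)$, then concavity gives $L\geq L(\bs)$ on all of $[\bs,\tilde\beta]$. By Eq.~\eqref{eq:basic}, w.h.p.\ this segment has no point at distance $r$ from $\bs$, so Eq.~\eqref{eq:fit} applies to $\tilde\beta$.

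We can now apply (B-4) to both $\beta$ and $\bs$. For any random sequence $\beta$, this yields
\begin{equation}
 L(\beta)\geq L(\bs)-o_P(n)\quad\Longrightarrow\quad\|\beta-\bs\|=o_P(1). \label{eq:sep}
\end{equation}
If $J\supseteq\Js$ and $|J|\leq S$, then $L(\hat\beta_J)\geq L(\bs)$. Hence Eq.~\eqref{eq:fit} holds w.h.p.\ for $\beta=\hat\beta_J$.

\subsubsection*{(Under-specified models)}

Let $\mathcal E$ be the event that the criterion at $J$ is at most its value at $\Js$. It suffices to find, on $\mathcal E$, a vector $\beta'$ with
\begin{equation}
 \|\beta'-\bs\|\geq b,\qquad L(\beta')\geq L(\bs)-o_P(n). \label{eq:goal}
\end{equation}
Indeed, setting $\beta'=\bs$ outside $\mathcal E$, we then obtain $\prob(\mathcal E)\to0$ from Eq.~\eqref{eq:sep}. We work on $\mathcal E$ and put $u=\hat\beta_J-\bs$. Since $J$ omits a necessary variable, $\|u\|\geq b$.

For the GE-DBBC, Eq.~\eqref{eq:price} and (B-5) give $L(\hat\beta_J)\geq L(\hat\beta_{\Js})-o_P(n)\geq L(\bs)-o_P(n)$. Take $\beta'=\hat\beta_J$.

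For the E-DBBC, Eqs.~\eqref{eq:growth} and \eqref{eq:fit} give
\begin{equation}
 M(\hat\beta_J)\geq M(\hat\beta_{\Js})-sk/2\geq M(\bs)-o_P(n/S). \label{eq:near}
\end{equation}
Under (L-2), take $\beta'=\hat\beta_J$ again.

Under (L-1), let $j$ be a non-zero coordinate of $\hat\beta_J$. Optimality gives $|\partial_jM(\hat\beta_J)|=n\lambda w_j$, and $|\partial_j^2M|\leq K^3n$ everywhere. Moving this coordinate uphill by $\lambda w_j/K^3$ therefore raises $M$ by at least $n(\lambda w_j)^2/(2K^3)$. But $M\leq M(\bs)+\Delta$ on $\R^J$, by Lemma \ref{lem:ray} with $A=J\cup\Js$. So Eq.~\eqref{eq:near} forces $(\lambda w_j)^2=o_P(1/S)$, uniformly over these $j$. Together with (B-2), this gives $\lambda\|w_I\|=o_P(1)$ for the support $I$ of $u$. Take $\beta'=\bs+bu/\|u\|$. Then
\[
 p(\beta')\leq p(\bs)+bn\lambda\|w_I\|=o_P(n),\qquad M(\beta')\geq M(\hat\beta_J)-\Delta\geq M(\bs)-o_P(n),
\]
which proves Eq.~\eqref{eq:goal}.

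\subsubsection*{(Over-specified models)}

Apply Eq.~\eqref{eq:fit} to $\hat\beta_J$ and $\hat\beta_{\Js}$, and use Eq.~\eqref{eq:price} and (B-5) for the GE-DBBC. As $J\setminus\Js$ is non-empty, w.h.p.\ each criterion at $J$ exceeds its value at $\Js$ by at least $(1-\gamma)\log P-O_P(S)$. This is positive w.h.p., because $S=o(\log P)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bhhj} A.~Basu, I.~R. Harris, N.~L. Hjort, and M.~C. Jones. Robust and efficient estimation by minimising a density power divergence. {\em Biometrika}, 85:549--559, 1998.

\bibitem{bvdg} P.~B\"uhlmann and S.~van de Geer. {\em Statistics for High-Dimensional Data}. Springer, 2011.

\bibitem{cc08} J.~Chen and Z.~Chen. Extended Bayesian information criteria for model selection with large model spaces. {\em Biometrika}, 95:759--771, 2008.

\bibitem{cc12} J.~Chen and Z.~Chen. Extended BIC for small-$n$-large-$P$ sparse GLM. {\em Statistica Sinica}, 22:555--574, 2012.

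\bibitem{davies} L.~Davies. The asymptotics of S-estimators in the linear regression model. {\em Annals of Statistics}, 18:1651--1675, 1990.

\bibitem{dl} L.~Devroye and G.~Lugosi. {\em Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{em} S.~Eguchi and H.~Masuda. Robustified Gaussian quasi-BIC for volatility. arXiv:2603.29463, 2026.

\bibitem{ffb} J.~Fan, Y.~Fan, and E.~Barut. Adaptive robust variable selection. {\em Annals of Statistics}, 42:324--351, 2014.

\bibitem{gjp} A.~Ghosh, M.~Jaenada, and L.~Pardo. Robust adaptive variable selection in ultra-high dimensional linear regression models. arXiv:2004.05470, 2020.

\bibitem{jhhb} M.~C. Jones, N.~L. Hjort, I.~R. Harris, and A.~Basu. A comparison of related density-based minimum divergence estimators. {\em Biometrika}, 88:865--873, 2001.

\bibitem{kh} S.~Kurata and K.~Hirose. Robust and consistent model evaluation criteria in high-dimensional regression. arXiv:2407.16116, 2024.

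\bibitem{lc} S.~Luo and Z.~Chen. Selection consistency of EBIC for GLIM with non-canonical links and diverging number of parameters. arXiv:1112.2815, 2011.

\bibitem{nesterov} Y.~Nesterov. {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{smucler} E.~Smucler. Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951, 2016.

\bibitem{vdv} A.~W. van der Vaart. {\em Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
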